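# State and Control Dimensions Multiply: The Running Time of Very Smooth Stochastic Control under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted dynamic programming on unit cubes, with $n$ state variables, $m$ control variables, and a cost and transition density with $r$ bounded derivatives. Either the discount factor $\alpha$ is fixed or a mixing condition holds. Let $\epsilon$ be the accuracy and $\Lambda=1/((1-\alpha)\epsilon)$. The number of samples of the data needed to guarantee this accuracy is of order $\Lambda^{(2n+m)/r}$. We show that the running time obeys a different law. Under the randomized Strong Exponential Time Hypothesis (SETH), the optimal exponent of $\Lambda$ is asymptotic to $\max\{2n+m,\ n(m+1)\}/r$ as $r\to\infty$, for every fixed $n$ and $m$. The upper bound is unconditional and is achieved in expected time by an algorithm that never errs. Under SETH, such algorithms can attain the sampling exponent for every $r$ if and only if $(n-1)(m-1)\le 1$.

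## 1 Introduction

This paper asks how long it takes to solve a discounted dynamic programming problem with smooth data, and whether that time is governed by the number of samples that must be read.

The difficulty is visible in a small example. Let the state $x$ lie in $[0,1]^n$ and the control $u$ in $[0,1]^m$. Let the cost per stage be $g(x,u)$, and let the next state be uniformly distributed. Finding the optimal cost then amounts to computing $\int\min_u g(x,u)\,dx$. If $g$ has $r$ bounded derivatives, interpolation on a grid of mesh $1/N$ determines this number to within $O(N^{-r})$. Over each of the $N^n$ state cells, however, there are $N^m$ competing control cells, and they can divide the state cell into about $N^{mn}$ regions. For Lipschitz data these regions can be ignored. For large $r$ the requested accuracy is high enough for each of them to matter. We will show that they can encode an exhaustive search.

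For Lipschitz data and a mixing condition, Chow and Tsitsiklis proved that order $\Lambda^{2n+m}$ samples are necessary, where $\Lambda=1/((1-\alpha)\epsilon)$. They also gave a multigrid algorithm whose total work is of that order. The case of one state variable and finitely many controls is in [Chow 88], and the general case is in [Chow 89] and [Chow 91]. The first of these papers names bounds on higher derivatives as a possible route to faster algorithms. Rust [Rust 97] later showed that randomization helps when the control set is finite. Recent results for smooth models ([Maran 24], [Belom 26]) bound the number of simulator calls. A count of samples or calls cannot detect the obstacle described above. The closest precedent for our approach is [Papad 86], where the hardness of a discrete problem is transferred to a continuous problem of decentralized control.

We count bit operations as well as samples. Assume a mixing condition or a fixed discount factor, and put
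$$D_0=2n+m,\qquad D_1=n(m+1).$$
The sampling exponent for algorithms that never err is $D_0/r$. We prove two results about time.

1. For every $\eta>0$, there is an algorithm that never errs and has expected running time $O(\Lambda^{\max\{D_0,D_1\}/r+\eta})$ (Theorem 3.1).
2. Under randomized SETH, no algorithm has an exponent below $D_1/(r+D_1+2m)$. This holds even if it may fail with probability $1/3$ and is asked for the optimal cost at one state only (Theorem 4.2).

Under SETH, the optimal exponent is therefore asymptotic to $\max\{D_0,D_1\}/r$ as $r\to\infty$. The state and control dimensions add in the number of samples, but they multiply in the running time. In particular, the optimality theorem of Chow and Tsitsiklis has no analogue for large $r$ once $(n-1)(m-1)\ge2$. Under the weaker randomized Exponential Time Hypothesis, we determine the exponent of bounded-error algorithms up to an absolute constant factor for all $n,m,r$ (Corollary 5.1).

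When $(n-1)(m-1)\ge 2$, our bounds meet only in the limit of large $r$. The constants depend on $n,m,r$, and no claim of practicality is made for the algorithm.

## 2 Problem Formulation

### 2.1 The Model

The state space is $S=[0,1]^n$ and the control space is $C=[0,1]^m$, with $n,m\ge1$. Applying control $u$ in state $x$ costs $g(x,u)$, and the next state has probability density $P(\cdot|x,u)$ on $S$. The discount factor is $\alpha\in[\frac12,1)$. We write $J_*(x)$ for the least expected discounted cost from $x$, and set
$$Q_*(x,u)=g(x,u)+\alpha\int_S P(y|x,u)J_*(y)\,dy .$$
Thus $J_*(x)=\min_uQ_*(x,u)$.

### 2.2 Assumptions

Fix an integer $r\ge1$ and constants $K\ge2$ and $\kappa\in[\frac12,1)$.

**Assumption 2.1** *The functions $g$ and $P$ are of class $C^r$ in all their arguments. Their partial derivatives of orders $0,\dots,r$ are bounded by $K$ in absolute value.*

Let $\rho=\int_S\min_{x,u}P(y|x,u)\,dy$ be the accessibility rate of [Chow 88].

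**Assumption 2.2** $\alpha(1-\rho)\le\kappa$.

This covers mixing problems with any discount factor, and arbitrary problems with a fixed discount factor. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n,m,r,K,\kappa$ and on other parameters declared fixed. They do not depend on $\Lambda$ or on the instance.

### 2.3 Dynamic Programming Equation

The function $Q_*$ is the unique continuous fixed point of
$$TQ(x,u)=g(x,u)+\alpha\int_SP(y|x,u)\min_vQ(y,v)\,dy$$
(see [Berts 87]). Write $\mathrm{sp}(Q)=\sup Q-\inf Q$. The densities $P(\cdot|x,u)$ share a common part of mass $\rho$, which contributes only a constant to $TQ$. Hence
$$\mathrm{sp}(TQ-TQ')\le\kappa\,\mathrm{sp}(Q-Q'),\qquad \mathrm{sp}(Q_*)\le K_1:=\frac{2K}{1-\kappa}.\tag{1}$$

### 2.4 Algorithms and Exponents

Algorithms run on a random access machine with logarithmic cost and may use random bits. They receive rational $\alpha$ and $\epsilon\in(0,1)$, each of $O(\log\Lambda)$ bits. A *sample* is a request for $g$ or $P$ at a rational point to a stated number of bits. Its cost is the length of the request and the answer. The required output consists of:

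- a number within $\epsilon$ of $J_*(0)$;
- the nodal values of a piecewise polynomial $Q$ with $\|Q-Q_*\|_\infty\le\epsilon$.

An algorithm is *zero-error* if its output is always correct, and *bounded-error* if it is correct with probability at least $2/3$. Running time means expected time on the worst instance. Let $\tau_0(n,m,r)$ be the infimum of the exponents $a$ for which a zero-error algorithm runs in time $O(\Lambda^a)$. Define $\tau(n,m,r)$ likewise for bounded-error algorithms. Then $\tau\le\tau_0$.

Let $\sigma_k$ be the infimum of the numbers $a$ for which a bounded-error algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{a\nu})$. Put $\sigma=\sup_k\sigma_k\le1$. The Exponential Time Hypothesis (ETH) asserts that $\sigma_3>0$, and SETH asserts that $\sigma=1$ [Impag 01]. We always mean these randomized versions. Our lower bound is an unconditional inequality involving $\sigma$.

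## 3 High Order Successive Approximation

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, for every $\eta>0$ there is a zero-error algorithm with running time $O(\Lambda^{\max\{D_0,D_1\}/r+\eta})$. It takes $O(\Lambda^{D_0/r})$ samples, at points fixed in advance.*

The main task is to integrate a minimum of many algebraic functions to high accuracy.

Let $b\ge2$ be a precision parameter. Call a set *simple* if it is defined by a Boolean combination of boundedly many polynomial inequalities, of bounded degree and in boundedly many variables, with integer coefficients of $O(b)$ bits. A function is simple if its graph is.

We use quantifier elimination and cylindrical cell decomposition [Basu 06], carried out once with the coefficients treated as additional variables. Consequently, any fixed first-order construction from boundedly many simple sets gives a simple set, takes time $b^{O(1)}$, and depends semialgebraically on the coefficients. The same holds for cell decompositions.

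### 3.1 The Volume of a Simple Set

Fast computation of the volume of a *fixed* semialgebraic set is treated in [Laire 19]. We need a bound that is uniform in the coefficients. The proof below uses nested quadrature guided by resultants, as in [Saye 22]. Its error analysis uses Whitney's interpolation formula ([Whitn 65], [Parus 17]).

**Lemma 3.2** *For every constant $c$, the volume of a simple set $E\subset[0,1]^d$ can be computed to within $2^{-cb}$ in deterministic time $b^{O(1)}$.*

*Proof.* Let $G_d$ be the product of the nonzero polynomials defining $E$. For $j=d,\dots,2$, let $F_j$ be the square-free part of $x_j(1-x_j)G_j$. Let $G_{j-1}$ be the resultant of $F_j$ and $\partial F_j/\partial x_j$ with respect to $x_j$. These are nonzero integer polynomials of bounded degree with $O(b)$-bit coefficients. Define
$$V_d=1_E,\qquad V_{j-1}(x)=\int_0^1V_j(x,y)\,dy .$$

*Claim.* For each $j$ there is a constant $C_j$ with the following property. Let $\psi$ be a holomorphic map from the disc $|w|<\varrho$ to $\{x\in\mathbb C^j:\|x\|_\infty\le2\}$ that is real for real $w$. Suppose $|G_j\circ\psi|\ge2^{-B}$, where $B\ge b$. Then $V_j\circ\psi$ is $C^\infty$ on $(-\varrho,\varrho)$, and
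$$|(V_j\circ\psi)^{(q)}(0)|\le\big((qB)^{C_j}/\varrho\big)^q\qquad(q\ge1).\tag{2}$$

For $j=d$, no defining polynomial changes sign along the real diameter, so $V_d\circ\psi$ is constant there. Assume the claim for $j$, and let $\psi$ satisfy its hypotheses for $j-1$. By scaling we may take $\varrho=1$. It suffices to prove smoothness near $0$, since the hypotheses pass to smaller discs with real centers.

Write $F_j(\psi(w),y)=a(w)\prod_{i=1}^e(y-\xi_i(w))$. The resultant is divisible, as a polynomial, by the leading coefficient of $F_j$. Hence $|a|\ge2^{-O(B)}$, and therefore $|\xi_i|\le2^{O(B)}$. The resultant also equals $\pm a^{2e-1}\prod_{i\ne l}(\xi_i-\xi_l)$. So the roots are distinct, can be labelled holomorphically, and satisfy
$$2^{-O(B)}\le|\xi_i-\xi_l|\le2^{O(B)}.$$
Put $\delta_i(w)=\xi_i(w)-\xi_i(0)$. The Borel–Carathéodory inequality for $\log(\xi_i-\xi_l)$ gives a radius $\varrho_1=\Omega(1/B)$ within which
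$$|\delta_i-\delta_l|\le|\xi_i(0)-\xi_l(0)|/(8e).\tag{3}$$

For $y\in[0,1]$ different from every $\xi_i(0)$, let $d_i=|y-\xi_i(0)|$, and let $*$ be an index minimizing $d_i$. Set
$$\lambda_i=\frac{d_i^{-1}}{\sum_ld_l^{-1}},\qquad Y(w,y)=y+\sum_i\lambda_i\delta_i(w).$$
We have $\lambda_i\le d_*/d_i$ and $|\partial_y\lambda_i|\le2\lambda_i/d_*$. By (3), $|\delta_i-\delta_*|\le d_i/(4e)$, so $\sum_i\lambda_i|\delta_i-\delta_*|\le d_*/4$. Since $\sum_i\lambda_i=1$, it follows that
$$\tfrac12d_i\le|Y-\xi_i(w)|\le\tfrac32d_i,\qquad|\partial_yY-1|\le\tfrac12.\tag{4}$$
Two of the roots are identically $0$ and $1$, so $|Y|\le\frac32$ and $d_*\le\frac12$. Conjugate roots have equal weights, so $Y$ is real for real $w$. By (4), $Y(w,\cdot)$ then extends to an increasing Lipschitz bijection of $[0,1]$. Therefore
$$V_{j-1}(\psi(w))=\int_0^1V_j\big(\psi(w),Y(w,y)\big)\,\partial_yY(w,y)\,dy.\tag{5}$$

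The polynomial $G_j$ divides a bounded power of $F_j$, with a cofactor whose coefficients are at most $2^{O(b)}$. Thus (4) gives $|G_j(\psi,Y)|\ge2^{-O(B\log(2/d_*))}$. Apply the induction hypothesis to $w\mapsto(\psi(w),Y(w,y))$, and Cauchy's estimate to $\partial_yY$. For real $|w|\le\varrho_1/2$, they bound the $q$th derivative of the integrand in (5) by $(qB\log(2/d_*))^{O(q)}$.

The set where $d_*<t$ has measure at most $2et$. Hence $\int_0^1\log^M(2/d_*)\,dy=O(M!)$ for integers $M\ge1$. We may therefore differentiate under the integral sign, and the claim follows.

The algorithm is recursive in $d$. For $d=1$ it approximates the real roots of $G_1$. For $d>1$ it integrates $V_1$, whose values at rational points of $O(b)$ bits are volumes of simple sets in dimension $d-1$.

Take an integer $p=cb+O(1)$. Compute a set $\Sigma$ of rationals approximating the real parts of the complex roots of $G_1$ to within $2^{-p}$. Discard the points within $2^{2-p}$ of $\Sigma$, which changes the integral by $O(2^{-p})$. At a remaining point $x$, put $\ell(x)=\min\{1,\mathrm{dist}(x,\Sigma)\}$. On the disc of radius $\ell(x)/2$ about $x$ we have $|G_1|\ge2^{-O(b)}$. So (2) gives
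$$|V_1^{(p)}(x)|\le(b^{C'}/\ell(x))^p$$
for a constant $C'$.

Divide the remaining set into $b^{O(1)}$ geometrically graded intervals, each of length at most $\frac12b^{-C'}$ times the minimum of $\ell$ on it. On each interval, interpolation at $p$ equally spaced nodes has error at most $2^{-p}$. It amplifies errors in the nodal values by at most $2^p$. Compute those values recursively to within $2^{-2p}$, and integrate the interpolants. ∎

### 3.2 The Integral of a Minimum

Consider continuous semialgebraic functions on $[0,1]^n$. A *vertex* of their minimum is an interior point at which exactly $n+1$ of the functions attain the minimum, these functions are smooth, and their graphs meet transversally. We use the following theorem of Sharir ([Shari 94]; see also [Shari 95], which includes $n=1$).

**Envelope theorem.** *For every $\eta>0$, the minimum of $s$ such functions, each described by boundedly many polynomials of bounded degree, has $O(s^{n+\eta})$ vertices.*

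**Proposition 3.3** *Let $f_1,\dots,f_s:[0,1]^n\to[\frac14,\frac12]$ be continuous simple functions, with $s\le2^b$, and let $\phi$ be a fixed monomial. For every $\eta>0$, a zero-error algorithm computes $\int\phi\,\min_if_i$ to within $2^{-b}$ in expected time $s^{n+\eta}b^{O(1)}$.*

We reduce the integral to a signed sum of planar problems, in the spirit of signed formulas for the volume of a polytope [Lawre 91]. Working on two-dimensional faces follows [Agarw 97], where the low-dimensional faces of a minimum are computed. The averaging argument is that of [Clark 89].

*Proof.* We will choose small shifts $\theta_i>0$ and put $\chi_i(x,t)=f_i(x)+\theta_i-t$. Up to an error of $\max_i\theta_i$, the integral is the volume of
$$\{(x,t,v)\in(0,1)^{n+2}:\ v<\phi(x),\ \chi_i(x,t)>0\text{ for all }i\}.\tag{6}$$

*Step 1: patches.* For $2\le k\le n+1$, a *$k$-patch* consists of:

- a simple open cylindrical cell $U\subset(0,1)^k$;
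- a continuous simple map $\gamma:U\to[0,1]^{n+1}$ whose first $k$ coordinates are the identity;
- a set $I$ of at most $n+1-k$ indices, with $\chi_i\circ\gamma=0$ for $i\in I$;
- a simple set $A\subset U\times(0,1)^{n+2-k}$.

Let $w(z)$ be the volume of the fiber of $A$ over $z$. The *value* of the patch is
$$\int_Uw(z)\Pi(z)\,dz,\qquad\Pi(z)=\prod_{j\notin I}1[\chi_j(\gamma(z))>0].$$
The volume (6) is the value of the $(n+1)$-patch with $U$ the open cube, $\gamma$ the identity, $I$ empty and $A=\{v<\phi(x)\}$.

A $k$-patch with $k>2$ has signed $(k-1)$-patches as children. Write $z=(z',z_k)$ and $U=\{z'\in U_0,\ a_-(z')<z_k<a_+(z')\}$. There are two kinds of children.

(a) Let $\gamma'(z')$ be the limit of $\gamma(z',z_k)$ as $z_k\uparrow a_+(z')$. It exists because $\gamma$ is bounded and semialgebraic. Decompose $U_0$ into cells on which $\gamma'$ is continuous. Each open cell $U'$ gives a child $(U',\gamma',I,A\cap\{z'\in U'\})$ with sign $+$.

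(b) For each $j\notin I$ separately, decompose $U$ cylindrically according to the sign of $\chi_j\circ\gamma$. Take each section $z_k=\xi(z')$ inside $U$, over an open cell $U'$, across which $1[\chi_j\circ\gamma>0]$ jumps. By continuity, $\chi_j\circ\gamma$ vanishes on it. It gives the child
$$\big(U',\ \gamma(\cdot,\xi(\cdot)),\ I\cup\{j\},\ A\cap\{z'\in U',\,z_k<\xi(z')\}\big).$$
The sign is the value of the indicator below the section minus its value above.

We consider only the initial patch and its descendants. Each index set $I$ belongs to boundedly many of them, and these depend only on $\phi$ and on the $f_i,\theta_i$ with $i\in I$.

*Step 2: the shifts.* We require two conditions.

(G1) For each $k$-patch and any $l\le3$ distinct indices outside $I$, the common zero set of the corresponding functions $\chi_j\circ\gamma$ has dimension at most $k-l$. Negative dimension means that the set is empty.

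(G2) No $n+2$ of the shifted graphs meet. Wherever $n+1$ of them meet, they do so transversally, over an interior point at which those functions are smooth.

Each instance of these conditions involves at most $n+2$ shifts, and fails only on a null set of them. For (G1), fix the shifts in $I$ and use the fact that almost every fiber of a semialgebraic map from $U$ to $\mathbb R^l$ has dimension at most $k-l$. For (G2), apply the same fact and Sard's theorem to $(x,t)\mapsto(t-f_i(x))_i$. The boundary and nonsmooth points form a set of dimension at most $n$ in the $(x,t)$ space, so their image is null.

Each exceptional set is simple. Being null, it lies in the zero set of a nonzero integer polynomial with $O(b)$-bit coefficients and degree at most a constant $\Delta$. Take
$$\theta_i=\sum_{l=0}^{n+1}i^l\beta^{(\Delta+1)^l},\qquad\beta=2^{-C''b}.$$
For at most $n+2$ distinct indices $i$, the matrix $(i^l)$ has full row rank. Moreover, the substitution $y_l=\beta^{(\Delta+1)^l}$ sends distinct monomials of degree at most $\Delta$ to distinct powers of $\beta$. Each exceptional polynomial therefore becomes a nonzero integer polynomial in $\beta$ with $O(b)$-bit coefficients. Its nonzero roots have modulus at least $2^{-O(b)}$. A large integer constant $C''$ thus ensures (G1), (G2) and $\theta_i\le2^{-b-1}$.

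*Step 3: a patch's value is the signed sum of its children's values.* Fix $z'$ and put $W(\xi)=\int_{a_-}^\xi w(z',z_k)\,dz_k$. On the segment over $z'$, the function $\Pi$ is a step function. Summation by parts gives
$$\int_{a_-}^{a_+}w\,\Pi\,dz_k=W(a_+)\Pi(a_+-0)+\sum_\xi W(\xi)\big(\Pi(\xi-0)-\Pi(\xi+0)\big).$$
Apply (G1) to the children. For almost every $z'$, none of the functions $\chi_j\circ\gamma$ with $j\notin I$ tends to zero at $a_+$. Also, wherever the factor with index $j$ jumps, the functions in all the other factors are nonzero. Hence the first term is the integrand of a child of type (a), and the remaining terms are the signed integrands of the children of type (b). Integrating over $z'$ proves the assertion.

It remains to evaluate the $O(s^{n-1})$ patches with $k=2$.

*Step 4: a planar patch.* For a nonempty set $R$ of indices outside $I$, let $\chi_R=\min_{j\in R}\chi_j\circ\gamma$. Let $X(R)$ count the points of $U$ where $\chi_R=0$ and two of these functions vanish.

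By (G1), the zero set of each $\chi_j\circ\gamma$ consists of boundedly many points and monotone arcs. Two such zero sets meet in boundedly many points, and three do not meet. Along an arc, membership in $\{\chi_R=0\}$ can change only at a point counted by $X(R)$. So the subdivision of $U$ by $\{\chi_R=0\}$ has size $O(|R|+X(R))$. We store it together with the sign of $\chi_R$ on each face.

Put the indices outside $I$ in random order, and split them into a balanced binary tree of blocks. For a block $R=R_1\cup R_2$, overlay the subdivisions of its halves by a plane sweep [Bentl 79]. Then use $\chi_R=\min\{\chi_{R_1},\chi_{R_2}\}$ to update the signs and discard the edges and points where $\chi_R<0$. Every common point of the two zero sets is counted by $X(R)$, and each comparison in the sweep involves boundedly many simple sets. The merge therefore takes time
$$\big(|R|+X(R_1)+X(R_2)+X(R)\big)\,b^{O(1)}.$$

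At the root, draw vertical segments from the endpoints of the arcs and from the isolated points. They cut $\{\chi_R>0\}$, up to a null set, into $O(s+X(R))$ simple cells. The value of the patch is the sum of the volumes of the parts of $A$ over these cells. Lemma 3.2 computes each volume. There are $2^{O(b)}$ volumes over all patches, so a large enough constant $c$ in that lemma keeps the total error below $2^{-b-1}$. The random order affects only the running time.

*Step 5: the expected time.* When $n\ge2$, there are $O(s^{n-2})$ planar patches with $|I|\le n-2$. For these, the bound $X(R)=O(|R|^2)$ gives total time $s^nb^{O(1)}$.

Now let $|I|=n-1$. By (G2) and the injectivity of $\gamma$, the points counted by $X(R)$ give distinct vertices of the minimum of the shifted functions in $I\cup R$. All the functions in $I$ attain the minimum at these vertices.

A block of size $q$ is a uniformly random $q$-subset of the complement of $I$. Each set of $q+n-1$ functions has $O(q^{n+\eta})$ vertices, and each vertex arises from $\binom{n+1}{2}$ choices of $I$. Thus, for a fixed position in the tree, the sum of $\mathbb E\,X(R)$ over all these patches is at most
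$$\frac{\binom{s}{q+n-1}}{\binom{s-n+1}{q}}\,O(q^{n+\eta})=\frac{\binom{s}{n-1}}{\binom{q+n-1}{n-1}}\,O(q^{n+\eta})=O(s^{n-1}q^{1+\eta}).$$
The block sizes on one level sum to at most $s$, and there are $O(b)$ levels. The expected total time is $s^{n+\eta}b^{O(1)}$. ∎

### 3.3 Complexity of Successive Approximation

*Proof of Theorem 3.1.* Take $N$ to be a sufficiently large constant times $\Lambda^{1/r}$, rounded up. Put $h=1/N$ and $b=(r+n+m)\lceil\log_2N\rceil$. On the grids of mesh $h$, use continuous tensor-product interpolation of degree $r$, with equally spaced nodes in each cell. This interpolation is bounded in the supremum norm. Its error is $O(h^r)$ on functions of bounded $C^r$ norm.

Let $y_a$ and $\phi_a$ be the nodes and nodal basis functions on $S$. Sample $g(z)$ and $P(y_a|z)$ to $b$ bits, for all $a$ and all nodes $z$ of $S\times C$. This takes $O(N^{D_0})$ samples.

Suppose $Q$ is an interpolant with nodal values of $O(b)$ bits and $\|Q\|_\infty\le2K_1+1$. Consider the moments
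$$M_a=\int_S\phi_a(y)\min_vQ(y,v)\,dy.$$
Rescale a state cell to the unit cube. There, $\min_vQ$ is the minimum of $s=N^m$ continuous simple functions, obtained by minimizing over each closed control cell. After an affine normalization of their values, Proposition 3.3 applies. We obtain every $M_a$ to within $O(h^{n+r})$, in total expected time $N^{n+m(n+\eta)}b^{O(1)}$.

Let $\tilde TQ$ be the interpolant with nodal values
$$g(z)+\alpha\sum_aP(y_a|z)M_a,$$
computed from these approximations and rounded to $b$ bits. Forming the sums takes time $N^{D_0}b^{O(1)}$. The nodal values are within $O(h^r)$ of those of $TQ$, because $P(\cdot|z)$ has been replaced by its interpolant. Also $TQ$ has bounded $C^r$ norm, since its derivatives fall only on $g$ and $P$. Hence
$$\|\tilde TQ-TQ\|_\infty=O(h^r).\tag{7}$$

Start from $Q_0=0$ and set
$$c_t=(\tilde TQ_t)(0,0),\qquad Q_{t+1}=\tilde TQ_t-c_t .$$
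Let $e_t=\mathrm{sp}(Q_t-Q_*)$. Since $Q_t(0,0)=0$, we have $\|Q_t\|_\infty\le K_1+e_t$. As long as $e_t\le K_1+1$, (1) and (7) give
$$e_{t+1}\le\kappa e_t+O(h^r).\tag{8}$$
For small $h$ this preserves the bound $e_t\le K_1+1$. After $O(\log N)$ steps, $e_t=O(h^r)$.

Put $q_*=Q_*(0,0)$. Then $Q_t=Q_*-q_*+O(h^r)$ uniformly, so $c_t=(1-\alpha)q_*+O(h^r)$. The function $Q=Q_t+c_t/(1-\alpha)$ is therefore within $O(h^r/(1-\alpha))\le\epsilon/2$ of $Q_*$. Minimizing $Q(0,\cdot)$ over the $N^m$ control cells gives the estimate of $J_*(0)$.

The expected time is $(N^{D_0}+N^{D_1+m\eta})b^{O(1)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 4 Lower Bound Results

Both constructions in this section use the $C^r$ function
$$\omega(v)=\max\{0,1-4v^2\}^{r+1}.$$
The *bump* on a grid cell with side $1/N$ and center $z_0$ is $\prod_i\omega(N(z-z_0)_i)$. It is supported in the cell and has maximum $1$. Its derivatives of order at most $r$ are $O(N^r)$.

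### 4.1 What Counting Samples Can Prove

The next proof is the adversary argument of [Chow 88], with smooth bumps.

**Proposition 4.1** *We have $\tau_0\ge D_0/r$, $\ \tau\ge D_0/(r+D_0)$, and $\tau\ge(n+m)/r$. These bounds hold even if only samples are counted.*

*Proof.* Start with $g(x,u)=x_1$ and $P=1$. For even $N$, divide the $(y,x,u)$ cube into $N^{D_0}$ open cells. Pair each cell in $\{y_1<\frac12\}$ with its translate by $\frac12$ in the direction $y_1$. Select a fraction $\varphi$ of the pairs. For each selected pair, add to $P$ the first bump minus the second, multiplied by a small constant times $N^{-r}$. The result is a density $P'\ge\frac12$ satisfying both assumptions.

The function $e(x,u)=\int(P'-1)y_1\,dy$ is nonpositive, and its integral is $-\Omega(\varphi N^{-r})$. Choose a control $u$ with $\int e(x,u)\,dx\le-\Omega(\varphi N^{-r})$, and apply it at every stage. The expected cost at stage $t+1$ is $\frac12$ plus the expectation of $e(\cdot,u)$ at stage $t$. From stage $1$ on, the state has density at least $\frac12$. So the perturbation lowers $J_*(0)$ by
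$$\Omega\big(\varphi N^{-r}/(1-\alpha)\big).\tag{9}$$

Suppose a zero-error algorithm has a run on the original instance with fewer than $N^{D_0}/4$ samples. Select all pairs that this run does not sample, so that $\varphi\ge\frac12$. The same run is possible on the perturbed instance. This contradicts (9) when $N$ is a small constant times $\Lambda^{1/r}$.

Suppose a bounded-error algorithm takes fewer than $N^{D_0}/6$ samples on average on the original instance. Then some pair is sampled with probability below $1/3$. Select only that pair, and run the algorithm on both instances with the same random bits. With positive probability the outputs coincide and both are correct. This contradicts (9) when $N$ is a small constant times $\Lambda^{1/(r+D_0)}$.

For the last bound, fix $\alpha$ and $P=1$. Compare $g=0$ with a single negative bump, of depth a small constant times $N^{-r}$, on one of the $N^{n+m}$ cells of $S\times C$. The two functions $Q_*$ differ by at least that depth, and the same argument applies. ∎

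### 4.2 A Lower Bound on Time

**Theorem 4.2** *Fix $n,m,r$ and a rational $\alpha\in[\frac12,1)$. Suppose that a bounded-error algorithm computes $J_*(0)$ to within $\epsilon$ in time $O(\epsilon^{-\tau'})$, on all instances with $P=1$ that satisfy Assumption 2.1. Then*
$$\tau'\ge\frac{\sigma D_1}{r+D_1+2m}.$$
*In particular, $\tau(n,m,r)$ satisfies this bound.*

Truth values will be stored as residues modulo primes, as in [Stock 73]. Different state coordinates use different primes. A clause can then be checked through one linear form with small coefficients, however many coordinates it involves. This is what avoids a loss of a factor $k$ in the exponent.

*Proof.* Fix integers $k$ and $t$. Take a $k$-SAT formula with $\nu$ variables, $\nu$ large, and $O(\nu^k)$ distinct clauses.

*Step 1: encoding assignments.* Put $a=\lceil\nu/(nt)\rceil$. Divide the variables into $nt$ groups of size at most $a$, indexed by $(i,j)$ with $1\le i\le n$ and $1\le j\le t$. Choose distinct primes $p_{ij}\in[2^a,2^{a+1}]$. They exist for large $\nu$ and can be found in time $2^a\nu^{O(1)}$.

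A vector $Y\in\mathbb Z^n$ encodes the assignment in which group $(i,j)$ is read from the lowest bits of $Y_i\bmod p_{ij}$. Set
$$L=2^{(a+1)t+2},\qquad H=n\,2^{(a+1)k}.$$
By the Chinese remainder theorem, every assignment is encoded by an integer vector in $[L/4,L/2]^n$.

*Step 2: tests.* A *test* is a linear form $\ell$ on $\mathbb R^n$ together with a set $\mathcal B\subset\mathbb Z$ of forbidden values. Its coefficients will be nonnegative integers with sum at most $H$.

For each coordinate $i$, take the test $\ell(X)=HX_i$, and forbid all integers not divisible by $H$.

For each clause, let $q_i$ be the product of the primes $p_{ij}$ whose groups contain a variable of the clause. An empty product is $1$. The $q_i$ are pairwise coprime, and $q=\prod_iq_i\le2^{(a+1)k}$. Take
$$\ell(X)=\sum_{i=1}^n(q/q_i)X_i .$$
For integer $Y$,
$$\ell(Y)\equiv(q/q_i)Y_i\pmod{q_i},$$
and $q/q_i$ is invertible modulo $q_i$. Thus $\ell(Y)$ determines the value of every variable in the clause. Forbid those integers $\beta$ for which the residues $\beta(q/q_i)^{-1}\bmod q_i$ falsify the clause.

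There are $M=O(\nu^k)$ tests $(\ell_j,\mathcal B_j)$ in all. Membership in each $\mathcal B_j$ is decidable in polynomial time. For real $X$, define
$$\Psi(X)=\min_{j\le M}\mathrm{dist}(\ell_j(X),\mathcal B_j).$$

(i) *If the formula is unsatisfiable, then $\Psi\le\frac12$ everywhere.* Suppose $\Psi(X)>\frac12$. The coordinate tests give an integer vector $Y$ with $\|X-Y\|_\infty\le1/(2H)$. Then $|\ell_j(X)-\ell_j(Y)|\le\frac12$ for all $j$, so no $\ell_j(Y)$ is forbidden. Hence $Y$ encodes a satisfying assignment.

(ii) *If the formula is satisfiable, then $\Psi\ge\frac34$ on a cube of side $1/(2H)$ centered in $[L/4,L/2]^n$.* Let the center $Y$ encode a satisfying assignment. Each $\ell_j(Y)$ is an integer outside $\mathcal B_j$, so $\Psi(Y)\ge1$. On the cube, each $\ell_j$ stays within $\frac14$ of $\ell_j(Y)$.

*Step 3: a smooth cost.* Let $N$ be the least integer with $N^{m+1}\ge4MHL$, and let $s=\lceil HL/N\rceil$. Since $HL$ is exponential in $\nu$ and $M$ is polynomial, for large $\nu$ we have
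$$s\ge2,\qquad HL/s\le N,\qquad Ms+1\le N^m.\tag{10}$$
For each test $j$ and each residue $c$ modulo $s$, define on $S$
$$F_{j,c}(x)=\sum_{\beta\in\mathcal B_j,\ \beta\equiv c\ (\mathrm{mod}\ s)}\omega\!\left(\frac{\ell_j(Lx)-\beta}{s}\right).$$
At most one summand is nonzero at any point, so $0\le F_{j,c}\le1$. By (10), the derivatives of $F_{j,c}$ of order $l\le r$ are $O(N^l)$. Since $\omega$ is even and nonincreasing on $[0,\infty)$,
$$\max_{j,c}F_{j,c}(x)=\omega(\Psi(Lx)/s).$$

Given $\lambda\in[0,1]$, add the constant function $\lambda$ to this list of $Ms$ functions. By (10), each function $F$ in the list can be assigned its own control cell of side $1/N$, in lexicographic order. Let $\Phi_F(u)$ be the bump on that cell, and put
$$g_\lambda(x,u)=-c_0N^{-r}\sum_F\Phi_F(u)F(x).$$
The bumps have disjoint interiors of support. So for a small rational constant $c_0>0$, the cost $g_\lambda$ satisfies Assumption 2.1. With $P=1$, Assumption 2.2 also holds. Moreover,
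$$G_\lambda(x):=\min_ug_\lambda(x,u)=-c_0N^{-r}\max\{\lambda,\ \omega(\Psi(Lx)/s)\}.$$

To sample $g_\lambda$, locate the control cell, find the one relevant $\beta$, test whether it is forbidden, and evaluate a polynomial of bounded degree. The time is $\nu^{O(1)}$ times a nearly linear function of the cost of the sample.

*Step 4: the gap.* Fix $\lambda=\omega(1/(2s))$ and compare the instances with costs $g_0$ and $g_\lambda$. Always $G_0\ge G_\lambda$. If the formula is unsatisfiable, (i) gives $G_0=G_\lambda$. If it is satisfiable, (ii) gives
$$\int_S(G_0-G_\lambda)\ge\frac{c_0N^{-r}}{(2HL)^n}\Big[\omega\big(\tfrac1{2s}\big)-\omega\big(\tfrac3{4s}\big)\Big]=\Omega\big(N^{-(r+D_1+2m)}\big).\tag{11}$$
Here we used that the bracket is $\Omega(s^{-2})$, that $s\le N^m$, and that $HL\le N^{m+1}$.

When $P=1$ and $G=\min_ug$, the optimal cost is
$$J_*(x)=G(x)+\frac{\alpha}{1-\alpha}\int_SG.$$
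So the two values of $J_*(0)$ are equal if the formula is unsatisfiable. Otherwise they differ by at least (11). We can therefore decide the formula by solving both instances, with $\epsilon$ a small constant times $N^{-(r+D_1+2m)}$. A constant number of repetitions, followed by taking medians, controls the failure probability.

*Step 5: the running time.* Since $D_1=n(m+1)$,
$$N^{D_1}=O\big((MHL)^n\big)=2^{(1+k/t)\nu}\,\nu^{O(1)}.$$
Including the search for primes, we obtain
$$\sigma_k\le\max\left\{\frac1{nt},\ \Big(1+\frac kt\Big)\frac{r+D_1+2m}{D_1}\,\tau'\right\}.$$
Let $t\to\infty$, and then take the supremum over $k$. ∎

## 5 Extensions and Summary

**Corollary 5.1** *Under Assumptions 2.1 and 2.2, the following hold.*

*(a) If $(n-1)(m-1)\le1$, then $\tau_0=(2n+m)/r$ for every $r$.*

*(b) Under SETH, for every fixed $n$ and $m$,*
$$\lim_{r\to\infty}r\,\tau=\lim_{r\to\infty}r\,\tau_0=\max\{2n+m,\ n(m+1)\}.$$
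*If also $(n-1)(m-1)\ge2$, then $\tau>D_0/r$ whenever $r>D_0(D_1+2m)/(D_1-D_0)$.*

*(c) For all $n,m,r$,*
$$\frac\sigma5\,\Gamma\le\tau\le2\Gamma,\qquad\text{where }\ \Gamma=\frac{n+m}r+\min\Big\{1,\frac{nm}r\Big\}.$$
*Under ETH, this determines $\tau$ up to an absolute constant factor.*

*Proof.* We have $D_1-D_0=(n-1)(m-1)-1$. Parts (a) and (b) now follow from Theorem 3.1, Proposition 4.1 and Theorem 4.2.

For the lower bound in (c), note that $2m\le2D_1$. Theorem 4.2 therefore gives $\tau\ge\frac\sigma4\min\{1,nm/r\}$. Average this with $\tau\ge(n+m)/r$, using weights $\frac45$ and $\frac15$.

The upper bound follows from Theorem 3.1 if $nm\le r$. Otherwise, estimate the moments in Section 3.3 by random sampling. On a rescaled state cell, the integrands are bounded and have bounded Lipschitz constants. Draw $O(\Lambda^2b)$ independent points from a grid of mesh $2^{-b}$ for each integral. By Hoeffding's inequality, with probability at least $2/3$ all the estimates in all iterations have error $O(h^r)$. One evaluation of an integrand costs $N^mb^{O(1)}$. Hence
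$$\tau\le\max\{D_0/r,\ 2+(n+m)/r\}\le2\Gamma .\qquad∎$$

The table lists the exponents of $\Lambda$ for zero-error algorithms.

| | $(n-1)(m-1)\le1$ | $(n-1)(m-1)\ge2$ |
|---|---|---|
| Samples | $\frac{2n+m}{r}$ | $\frac{2n+m}{r}$ |
| Time, upper bound | $\frac{2n+m}{r}$ | $\frac{n(m+1)}{r}$ |
| Time, lower bound | $\frac{2n+m}{r}$ | $\max\left\{\frac{2n+m}{r},\ \frac{n(m+1)}{r+n(m+1)+2m}\right\}$, under SETH |

The gap can be large. For $n=m=d$ and $r=d^2$, the sampling exponent is $3/d$, while the time exponent is at least $2\sigma/5$. Under ETH, then, no fixed power of the number of samples bounds the running time for all $n,m,r$. The separation that we prove does require many derivatives. For $n=m=10$, part (b) applies from $r=49$.

The arguments have three further consequences.

1. *The lower bound also applies to choosing a control.* For fixed $\alpha$, consider finding $u$ with $Q_*(0,u)\le J_*(0)+\epsilon$, on instances satisfying both assumptions. Put
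$$\zeta_0(x)=\omega(\tfrac32x_1),\qquad\zeta_1(x)=\omega(3x_1-\tfrac32),\qquad\zeta_2(x)=\omega(3x_1-\tfrac52).$$
These are supported on the three thirds of $S$. Let $x^{(i)}=(3x_1-i,x_2,\dots,x_n)$, and define
$$g=\zeta_1(x)g_0(x^{(1)},u)+\zeta_2(x)g_\lambda(x^{(2)},u)-\delta u_1\zeta_0(x),$$
$$P=1+c_1u_1\zeta_0(x)\big(\zeta_1(y)-\zeta_2(y)\big).$$
Both assumptions hold when $c_0,c_1,\delta$ are small. On the last two thirds of $S$, the function $J_*$ equals $\min_ug$ plus a constant. Hence $Q_*(0,u)$ is an affine function of $u_1$ with slope
$$\frac{\alpha c_1}3\int_S\omega(x_1-\tfrac12)^2(G_0-G_\lambda)\,dx-\delta.$$
The weight in this integral is bounded below on the cube used in (11). Take $\delta$ to be a small constant times $N^{-(r+D_1+2m)}$. The slope is then $-\delta$ for an unsatisfiable formula and at least $\delta$ for a satisfiable one. With $\epsilon=\delta/3$, a valid answer has $u_1\ge\frac23$ in the first case and $u_1\le\frac13$ in the second. The bound of Theorem 4.2 follows as before.

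2. *Multigrid is optimal for every $r$ when $n=1$ or $m=1$.* Here $D_1<D_0$, so the moments cost less than the sums in Section 3.3. Following [Chow 88], start on a fixed grid and double $N$ after each batch of iterations. By (8), a constant number of iterations per grid suffices. The expected total is $O(\Lambda^{D_0/r})$ arithmetic operations on numbers of $O(\log\Lambda)$ bits. This is within a constant factor of the zero-error sampling bound.

3. *A geometric lower bound.* In Section 4.2, the formula is unsatisfiable exactly when the $O(MHL)$ slabs $|\ell_j(X)-\beta|\le\frac12$, with $\beta\in\mathcal B_j\cap[0,HL]$, cover $[0,L]^n$. Under SETH, therefore, deciding whether $s$ slabs with $O(\log s)$-bit coefficients cover a cube in $\mathbb R^n$ cannot be done in time $O(s^{n-\eta})$, for any fixed $n$ and $\eta>0$. In the plane this problem was known to be 3SUM-hard [Gajen 95].

We have not determined the exact exponent for a given finite $r$ when $(n-1)(m-1)\ge2$. We also leave open whether the random ordering in Proposition 3.3 can be removed without increasing the exponent.
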